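# The Exact Worst-Case Error of a Proximal Method for Strongly Monotone Nonconvex Equilibrium Problems, and Its Behaviour at the Critical Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed uniformly $r$-prox-regular subset of a Hilbert space, $0<r<\infty$. Let $F$ be a $\sigma$-strongly monotone bifunction that is upper semicontinuous in its first variable, and $\gamma$-Lipschitz and $\beta$-uniformly regular in its second, with $\mu=\sigma-2\beta>0$. We study the proximal scheme of Bounkhel and Al-Senan, with nonsummable step sizes, for the regularized equilibrium problem with parameter $\rho\ge\min\{\sigma/2,\beta+\gamma/(2r)\}$. Neither compactness nor solvability is assumed.

If $\gamma>\mu r$ and consecutive iterates are at most $2\mu r^2/\gamma$ apart, the worst-case asymptotic error is exactly $\sqrt{\gamma^2-\mu^2r^2}$. If $\gamma=\mu r$, solutions exist and the error decays at least as fast as the inverse square root of the sum of the step sizes. Apart from one explicit degenerate case, the iterates then converge weakly. Their limit can lie outside $C$, but its projection onto $C$ is a solution. If $\gamma<\mu r$, the iterates converge in norm to the unique solution.

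*Key words and phrases:* Equilibrium problem, Proximal method, Prox-regular set, Strong monotonicity, Weak convergence.

*2020 Mathematics Subject Classification.* Primary 47J25, 49J52; Secondary 90C33.

## 1. Introduction

Equilibrium problems give a common language for minimization, variational inequalities and noncooperative games. Given a subset $C$ of a real Hilbert space $H$ and a bifunction $F$ vanishing on the diagonal, one looks for $\bar x\in C$ with $F(\bar x,\cdot)\ge0$ on $C$. For convex monotone data, proximal methods are a standard way to find such a point (see [12]). For prox-regular sets, Bounkhel and Al-Senan [4] considered the problem

$$\text{find }\bar x\in C\ \text{ with }\ F(\bar x,y)+\rho\|y-\bar x\|^2\ge0\quad\forall y\in C,\tag{GEP}$$

and the scheme

$$x_{k+1}\in C,\qquad \|x_{k+1}-x_k\|\le M\lambda_k,\qquad \frac{x_k-x_{k+1}}{\lambda_k}\in\partial^pF(x_{k+1},\cdot)(x_{k+1})+N^p_C(x_{k+1}).\tag{GSP}$$

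Here $\lambda_k>0$ and $M>0$. We also allow $M=+\infty$, and we take $x_0\in C$, which costs at most a shift of the index.

In [4, Theorem 3.3], $C$ is uniformly $r$-prox-regular, $F$ is $\sigma$-strongly monotone and upper semicontinuous in its first variable, and each $F(x,\cdot)$ is $\gamma$-Lipschitz and $\beta$-uniformly regular. It is further assumed that $C$ is ball compact, that (GEP) is solvable, that $\inf_k\lambda_k>0$, and that

$$\beta+\frac{\gamma+M}{2r}\le\rho\le\frac\sigma2 .\tag{1.1}$$

The conclusion is that some subsequence of $\{x_k\}$ tends to a solution.

Later work includes a Banach space version [3] and auxiliary-principle algorithms under generalized monotonicity [1]. It is also known that monotonicity which strictly dominates the nonconvexity of $C$ produces contraction. See [5] for Lipschitz variational problems, [2] for smooth strongly convex minimization, and [15] for sweeping processes. Recently Brito, Lara and Yuan [7] proved existence and convergence of proximal iterates for operators that are star-monotone at a zero. The operator in (GSP) need not have that property, since the normal cones of a sphere contain whole lines.

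Put $\mu=\sigma-2\beta$. For finite $r$, condition (1.1) requires $\mu r\ge\gamma+M$, so [4] also works under strict dominance. Our main purpose is to determine what (GSP) does *without* strict dominance. We measure the error of $x\in C$ by

$$E_\rho(x)=\inf\{\varepsilon\ge0:\ F(x,y)+\rho\|y-x\|^2\ge-\varepsilon\|y-x\|\ \ \forall y\in C\},$$

which vanishes exactly at the solutions of (GEP). We keep the regularity and monotonicity assumptions of [4]. In place of the four further assumptions we require only $r<\infty$, $\mu>0$, $\sum\lambda_k=\infty$ and $\rho\ge\min\{\sigma/2,\beta+\gamma/(2r)\}$. There are three regimes.

* If $\gamma>\mu r$ and $\|x_{k+1}-x_k\|\le2\mu r^2/\gamma$ for all $k$, then $\limsup E_\rho(x_k)\le\sqrt{\gamma^2-\mu^2r^2}$. This constant is optimal for all such $\sigma,\beta,\gamma,r$, and the restriction on the moves cannot be deleted.
* If $\gamma=\mu r$, then $E_\rho(x_k)\le(2\gamma r/\sum_{j<k}\lambda_j)^{1/2}$, and the exponent is optimal in the worst case. Unless the iterates jump between two solutions at distance $2r$, they converge weakly to a point whose projection onto $C$ is a solution. The weak limit itself can be infeasible.
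* If $\gamma<\mu r$, the whole sequence converges in norm, for every $M$, and linearly if $\inf\lambda_k>0$.

The third statement contains the theorem of [4] for finite $r$, and is of the kind that [2, 5, 15] lead one to expect. The first two are the main contribution. All three rest on one inequality for the residual, valid for arbitrarily large $\lambda_k$. It is a nonconvex counterpart of the classical monotonicity of proximal residuals [6].

Section 2 collects the tools from nonsmooth analysis. In Section 3 we show that the iterates exist for small step sizes (Proposition 3.1), compare the error with the residual (Proposition 3.2), and prove the residual inequality (Proposition 3.3). The main result is Theorem 3.4, and Examples 3.5–3.8 establish its sharpness.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $H$ and $d_C$ for the distance to $C$. A vector $\xi$ belongs to the proximal subdifferential $\partial^pf(x)$ if, for some $K\ge0$,
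$$\langle\xi,y-x\rangle\le f(y)-f(x)+K\|y-x\|^2$$
for all $y$ near $x$. The proximal normal cone $N(x)=N_C^p(x)$ is the proximal subdifferential of the indicator function $\iota_C$. It is a convex cone.

**Definition 2.1.** A closed set $C$ is *uniformly $r$-prox-regular* if

$$\langle n,y-x\rangle\le\frac{\|n\|}{2r}\|y-x\|^2\qquad\forall x,y\in C,\ n\in N(x).\tag{2.1}$$

With $u=x+n$, this inequality reads

$$\|y-u\|^2-\|n\|^2\ge\Big(1-\frac{\|n\|}{r}\Big)\|y-x\|^2.\tag{2.2}$$

**Definition 2.2** (see [4]). A function $f$ is *$\beta$-uniformly regular* on an open set $O$ if $\langle\xi,y-x\rangle\le f(y)-f(x)+\beta\|y-x\|^2$ whenever $x,y\in O$ and $\xi\in\partial^pf(x)$.

The limiting subdifferential $\partial^Lf(x)$ consists of the weak limits of sequences $\xi_i\in\partial^pf(x_i)$ with $x_i\to x$ and $f(x_i)\to f(x)$. We use two known results, from [14] and [8, Chapter 1] respectively.

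**Proposition 2.1.**

(a) *If $C$ is uniformly $r$-prox-regular and $d_C(z)<r$, then $z$ has a unique nearest point $P_C(z)$ in $C$, and $z-P_C(z)\in N(P_C(z))$.*

(b) *If $f$ is $\gamma$-Lipschitz near $x$, then $\emptyset\ne\partial^Lf(x)\subset\gamma\mathbb B$. If moreover $g$ is lower semicontinuous and finite at $x$, then $\partial^L(f+g)(x)\subset\partial^Lf(x)+\partial^Lg(x)$.*

The following assumptions are in force from now on.

* **(A1)** $C$ is nonempty, closed and uniformly $r$-prox-regular, with $0<r<\infty$.
* **(A2)** For each $x\in C$, $F(x,x)=0$, and $F(x,\cdot)$ is $\gamma$-Lipschitz and $\beta$-uniformly regular on an open set containing $C$. Here $\gamma>0$ and $\beta\ge0$.
* **(A3)** $F(x,y)+F(y,x)\le-\sigma\|x-y\|^2$ for $x,y\in C$, and $\mu:=\sigma-2\beta>0$.
* **(A4)** $F(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in C$.

By (A4), $E_\rho$ is lower semicontinuous on $C$. We set

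$$\varepsilon_*=\sqrt{\max\{\gamma^2-\mu^2r^2,0\}},\qquad \rho_*=\min\Big\{\frac\sigma2,\ \beta+\frac\gamma{2r}\Big\}=\beta+\frac{\sqrt{\gamma^2-\varepsilon_*^2}}{2r}.$$

For $x\in C$ we put $A(x)=\partial^pF(x,\cdot)(x)$ and define the *residual*

$$s(x)=\inf\{\|a+n\|:\ a\in A(x),\ n\in N(x)\}.$$

**Proposition 2.2.** *Let $x,y\in C$.*

(a) *$A(x)$ is a nonempty closed convex subset of $\gamma\mathbb B$. If $\langle\zeta,z-x\rangle\le F(x,z)+K\|z-x\|^2$ for some $K$ and all $z\in C$, then $\zeta\in A(x)+N(x)$.*

(b) *$\langle a-a',x-y\rangle\ge\mu\|x-y\|^2$ for $a\in A(x)$ and $a'\in A(y)$. In particular $\operatorname{diam}C\le2\gamma/\mu$.*

(c) *The infimum $s(x)$ is attained at some $(a,n)$, called a minimal pair, and $s(x)^2+\|n\|^2=\|a\|^2\le\gamma^2$.*

*Proof.* Weakly convergent sequences are bounded. We can therefore pass to the limit in Definitions 2.1 and 2.2, and obtain $\partial^LF(x,\cdot)(x)=A(x)$ and $\partial^L\iota_C(x)=N(x)$. In particular both convex sets are closed. Now (a) follows from Proposition 2.1(b), applied to $F(x,\cdot)$ and $\iota_C$.

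For (b), add $\langle a,y-x\rangle\le F(x,y)+\beta\|y-x\|^2$ to the corresponding inequality at $y$ and use (A3).

For (c), the set $A(x)+N(x)$ is convex, and it is closed because $A(x)$ is weakly compact. So it has an element $a+n$ of least norm. The function $t\mapsto\|a+tn\|^2$ on $t\ge0$ is minimal at $t=1$, whence $\langle a+n,n\rangle=0$. □

## 3. Main Results

We begin with the existence of the iterates. The proof uses Moreau's catching-up construction [11].

**Proposition 3.1.** *Let $w\in C$ and $0<\lambda<r/(3\gamma)$. There is $x\in C$ with $\|x-w\|\le2\gamma\lambda$ and $(w-x)/\lambda\in A(x)+N(x)$. Thus (GSP) is solvable at every step if $M\ge2\gamma$ and $\lambda_k<r/(3\gamma)$.*

*Proof.* Put $g=\lambda\gamma$, $h_j=1/(j+1)$ and $y_0=w$. Given $y_j\in C$ with $\|y_j-w\|\le2g$, choose $a_j\in A(y_j)$ and set

$$T_j=\lambda a_j+y_j-w,\qquad z_j=y_j-h_jT_j .$$

Since $\|T_j\|\le3g<r$, the point $y_{j+1}=P_C(z_j)$ exists. Moreover $y_{j+1}=y_j-h_j(T_j+n_j)$ with $n_j\in N(y_{j+1})$ and $\|n_j\|\le3g$. Applying (2.1) to $h_jn_j$ and the point $w$ gives

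$$(1-h_j/2)\|y_{j+1}-w\|\le\|z_j-w\|\le2g(1-h_j)+gh_j=2g(1-h_j/2),$$

so the construction continues.

Let $t_j=\sum_{i<j}h_i$, and let $Y$ be the piecewise affine curve with $Y(t_j)=y_j$. Fix $\tau>0$ and put $D(t)=Y(t+\tau)-Y(t)$. Suppose $t\in(t_j,t_{j+1})$ and $t+\tau\in(t_i,t_{i+1})$. Then $D(t)$ is within $12gh_j$ of both $y_i-y_j$ and $y_{i+1}-y_{j+1}$. We also have

$$\langle T_i-T_j,y_i-y_j\rangle\ge\|y_i-y_j\|^2,\qquad \langle n_i-n_j,y_{i+1}-y_{j+1}\rangle\ge-\frac{3g}r\|y_{i+1}-y_{j+1}\|^2 .$$

Hence, with $K$ depending only on $g$,

$$\frac12\frac{d}{dt}\|D\|^2=-\langle T_i-T_j+n_i-n_j,D\rangle\le-\Big(1-\frac{3g}r\Big)\|D\|^2+Kh_j .$$

As $\|D(0)\|\le2g$ and $h_j\to0$, Gronwall's lemma gives $D(t)\to0$ as $t\to\infty$, uniformly in $\tau$. So $y_j$ converges to some $x\in C$ with $\|x-w\|\le2g$.

For $y\in C$, (A2) and (2.1) yield

$$\begin{aligned}\frac{\|y_{j+1}-y\|^2-\|y_j-y\|^2}{2h_j}&\le\langle T_j+n_j,y-y_{j+1}\rangle\\&\le\lambda F(y_j,y)+\lambda\beta\|y-y_j\|^2+\langle y_j-w,y-y_j\rangle+\tfrac12\|y-y_{j+1}\|^2+18g^2h_j.\end{aligned}$$

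Because $\sum h_j=\infty$, the upper limit of the last expression is nonnegative. By (A4),
$$\lambda F(x,y)+\langle x-w,y-x\rangle+(\lambda\beta+\tfrac12)\|y-x\|^2\ge0,$$
and Proposition 2.2(a) finishes the proof. □

It is convenient to express distances and residuals as sines of angles.

**Proposition 3.2.** *Let $x\in C$ and let $(a,n)$ be a minimal pair at $x$.*

(a) *Let $y\in C$. Suppose that $s(x)\le\gamma\sin\varphi$ and $\|y-x\|=2r\sin\alpha$, where $\varphi\ge0$, $\alpha>0$ and $\alpha+\varphi\le\pi/2$. Then $\langle a,x-y\rangle\le\gamma\|y-x\|\sin(\alpha+\varphi)$.*

(b) *If $\rho\ge\rho_*$, then $E_\rho(x)\le\max\{s(x),\varepsilon_*\}$.*

*Proof.* (a) Put $u=(y-x)/\|y-x\|$ and
$$\ell(b)=\langle b,u\rangle\cos\alpha-\|b-\langle b,u\rangle u\|\sin\alpha .$$
The function $\ell$ is $1$-Lipschitz. By (2.1) we have $\langle n,u\rangle\le\|n\|\sin\alpha$, so $\ell(n)\le0$. Write $\langle-a,u\rangle=\gamma\sin\theta$ with $|\theta|\le\pi/2$. Since $\|a\|\le\gamma$,

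$$\gamma\sin(\theta-\alpha)\le\ell(-a)\le\ell(n)+\|a+n\|\le\gamma\sin\varphi .$$

Thus $\theta\le\alpha+\varphi$, which proves (a).

(b) Write $\max\{s(x),\varepsilon_*\}=\gamma\sin\varphi$ with $\varphi\in[0,\pi/2]$. Let $y\in C$ and $d=\|y-x\|>0$. We claim that

$$\langle a,x-y\rangle\le\gamma d\Big(\sin\varphi+\frac d{2r}\cos\varphi\Big).$$

If $d\le2r\cos\varphi$, this follows from (a). Otherwise the bracket is at least $\sin\varphi+\cos^2\varphi\ge1$, and it follows from $\|a\|\le\gamma$. Since $\gamma\cos\varphi\le2r(\rho_*-\beta)$, we conclude that
$$F(x,y)\ge\langle a,y-x\rangle-\beta d^2\ge-d\gamma\sin\varphi-\rho_*d^2.\qquad\square$$

The next proposition is the key step. It requires no bound on the normal vector selected in (GSP).

**Proposition 3.3.** *Let $w,x\in C$ and $\lambda>0$ satisfy $(w-x)/\lambda\in A(x)+N(x)$. Assume that $d:=\|w-x\|\le2\mu r^2/\gamma$ and $s(x)>\varepsilon_*$. Then $\lambda s(x)\le d\le2r$ and*

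$$s(w)-s(x)\ \ge\ d\left(\mu-\frac{\sqrt{\gamma^2-s(x)^2}}{r}\right)>0.\tag{3.1}$$

*The assumption on $d$ holds automatically when $\gamma\le\mu r$.*

*Proof.* The bound $d\le2\gamma/\mu$ gives the last assertion. Together with the assumption on $d$, it also gives $d^2\le4r^2$. The definition of $s$ gives $d\ge\lambda s(x)>0$. Write

$$c=\frac{\mu r}\gamma,\qquad u=\frac{w-x}d,\qquad d=2r\sin\alpha,\qquad s(x)=\gamma\sin\varphi,\qquad s(w)=\gamma\sin\varphi',$$

with all angles in $[0,\pi/2]$. The assumptions imply $0<\sin\alpha\le c$ and $\cos\varphi<c$.

Choose $b\in-A(x)$ and $n\in N(x)$ with $n=b+(d/\lambda)u$. Note that $0<s(x)\le\|b\|\le\gamma$. We first show that

$$\langle b,u\rangle\le\gamma\sin(\alpha-\varphi).\tag{3.2}$$

If $n=0$, then $\langle b,u\rangle=-\|b\|\le-\gamma\sin\varphi$, and (3.2) holds. Otherwise write $\langle b,u\rangle=\|b\|\sin\chi$ and $\langle n,u\rangle=\|n\|\sin\psi$ with $\chi,\psi\in[-\pi/2,\pi/2]$. Since $n-b$ is a positive multiple of $u$, we have $\chi\le\psi$, and the angle between $b$ and $n$ is $\psi-\chi$. By (2.1), $\psi\le\alpha$. The ray $\mathbb R_+n$ lies in $N(x)$, so

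$$s(x)\le\operatorname{dist}(b,\mathbb R_+n)=\|b\|\sin\big(\min\{\psi-\chi,\pi/2\}\big).$$

Hence $\varphi_1:=\arcsin(s(x)/\|b\|)\le\alpha-\chi$, and

$$\langle b,u\rangle\le\|b\|\sin(\alpha-\varphi_1)=\sqrt{\|b\|^2-s(x)^2}\,\sin\alpha-s(x)\cos\alpha\le\gamma\sin(\alpha-\varphi).$$

This proves (3.2).

Now let $(a',n')$ be a minimal pair at $w$. Proposition 2.2(b) gives $\langle a'+b,u\rangle\ge\mu d=2\gamma c\sin\alpha$. Therefore

$$\frac{\langle a',u\rangle}\gamma\ge2c\sin\alpha-\sin(\alpha-\varphi)=\sin(\alpha+\varphi)+2(c-\cos\varphi)\sin\alpha .\tag{3.3}$$

If $\alpha+\varphi>\pi/2$, then
$$\sin(\alpha-\varphi)<\sin(2\alpha-\pi/2)=2\sin^2\alpha-1\le2c\sin\alpha-1,$$
and (3.3) contradicts $\|a'\|\le\gamma$. Thus $\alpha+\varphi\le\pi/2$.

Put $\theta=\min\{\varphi',\pi/2-\alpha\}$. Then $\langle a',u\rangle\le\gamma\sin(\alpha+\theta)$. This is Proposition 3.2(a) at $w$ if $\theta=\varphi'$, and is trivial otherwise. By (3.3) we get $\theta>\varphi$. The concavity of the sine on $[0,\pi/2]$ then gives

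$$0<2(c-\cos\varphi)\sin\alpha\le\sin(\alpha+\theta)-\sin(\alpha+\varphi)\le\sin\theta-\sin\varphi\le\sin\varphi'-\sin\varphi .$$

Multiplying by $\gamma$ gives (3.1). □

We can now prove the main result.

**Theorem 3.4.** *Assume (A1)–(A4) and $\rho\ge\rho_*$. Let $\{x_k\}\subset C$ be any sequence generated by (GSP), with $M\in(0,+\infty]$ and $\Lambda_k:=\sum_{j<k}\lambda_j\to\infty$.*

**(i)** *Let $\gamma>\mu r$, and suppose that $\|x_{k+1}-x_k\|\le2\mu r^2/\gamma$ for all $k$, as happens when $M\lambda_k\le2\mu r^2/\gamma$. Then*

$$E_\rho(x_k)^2\le\varepsilon_*^2+\mu^2r^2\prod_{j<k}\Big(1+\frac{\lambda_j\varepsilon_*^2}{\mu r^2}\Big)^{-1}.$$

*In particular $\limsup_kE_\rho(x_k)\le\varepsilon_*=\sqrt{\gamma^2-\mu^2r^2}$, and $E_\rho\le\varepsilon_*$ at every norm cluster point.*

**(ii)** *Let $\gamma=\mu r$. Then $E_\rho(x_k)\le\sqrt{2\gamma r/\Lambda_k}$ for $k\ge1$, and one of the following holds.*

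* (a) *The sequence converges weakly to a point $z$ with $d_C(z)<r$, and $P_C(z)$ solves (GEP). The convergence is in norm if and only if $z\in C$, which is the case when $C$ is ball compact.*
* (b) *The set $C$ lies on a sphere of radius $r$, all its points solve (GEP), and the sequence takes exactly two values, which are antipodal.*

**(iii)** *Let $\gamma<\mu r$ and put $\delta=\mu-\gamma/r$. Then (GEP) has exactly one solution $\bar x$, and*

$$\|x_k-\bar x\|\le\frac\gamma\delta\prod_{j<k}(1+\delta\lambda_j)^{-1}\longrightarrow0 .$$

*Sequences satisfying these hypotheses exist from every starting point. In particular, (GEP) is solvable whenever $\gamma\le\mu r$.*

*Proof.* Such sequences are supplied by Proposition 3.1, with $M=2\gamma$ and a small constant step size.

Put $s_k=s(x_k)$. If $s_{k+1}>\varepsilon_*$, Proposition 3.3 gives

$$s_k\ge s_{k+1}\big(1+\lambda_k\,q(s_{k+1})\big),\qquad q(s):=\mu-\frac{\sqrt{\gamma^2-s^2}}r .\tag{3.4}$$

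When $\gamma\ge\mu r$ and $\varepsilon_*\le s\le\gamma$, we have

$$q(s)=\frac{s^2-\varepsilon_*^2}{r\big(\mu r+\sqrt{\gamma^2-s^2}\big)}\ge\frac{s^2-\varepsilon_*^2}{2\mu r^2}.\tag{3.5}$$

*Proof of (i).* Let $w_k=\max\{s_k^2-\varepsilon_*^2,0\}$, so that $w_0\le\mu^2r^2$. If $w_{k+1}>0$, squaring (3.4) and using (3.5) gives
$$w_k\ge w_{k+1}\Big(1+\frac{\lambda_k\varepsilon_*^2}{\mu r^2}\Big).$$
This inequality is trivial if $w_{k+1}=0$. Now use Proposition 3.2(b), the divergence of $\sum\lambda_j$, and the lower semicontinuity of $E_\rho$.

*Proof of (iii).* Here $\varepsilon_*=0$ and $q\ge\delta$, so $s_k\le\gamma\prod_{j<k}(1+\delta\lambda_j)^{-1}\to0$. Applying Proposition 2.2(b),(c) and (2.1) to minimal pairs, we find

$$\delta\|x-y\|\le s(x)+s(y)\qquad\forall x,y\in C.\tag{3.6}$$

Thus $\{x_k\}$ is a Cauchy sequence, and its limit $\bar x$ satisfies $E_\rho(\bar x)\le\liminf s_k=0$. Every solution has residual $0$ by Proposition 2.2(a). So (3.6) gives both uniqueness and the estimate.

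*Proof of (ii).* Suppose $s_{k+1}>0$ and put $\tau=\lambda_ks_{k+1}^2/(2\gamma r)$. By (3.4) and (3.5), $(1+\tau)s_{k+1}\le s_k\le\gamma$. Since $\lambda_ks_{k+1}\le2r$, we also have $\tau\le s_{k+1}/\gamma$. Hence $\tau(1+\tau)\le1$, that is, $(1+\tau)^2\le2+\tau$. It follows that

$$\frac1{s_{k+1}^2}-\frac1{s_k^2}\ge\frac{\tau(2+\tau)}{s_{k+1}^2(1+\tau)^2}\ge\frac{\lambda_k}{2\gamma r}.$$

Summation and Proposition 3.2(b) give $E_\rho(x_k)\le s_k\le\sqrt{2\gamma r/\Lambda_k}$.

If $\{x_k\}$ is a Cauchy sequence, its limit is a solution and (a) holds. From now on we assume that it is not. Then there is $\eta>0$ such that every tail of the sequence has diameter greater than $2\eta$. Replacing $C$, $F$, $\lambda_k$ by $C/r$, $F(r\cdot,r\cdot)/(\gamma r)$, $\lambda_k\gamma/r$, we may assume that $r=\gamma=\mu=1$. Then $A-I$ is monotone and $\operatorname{diam}C\le2$.

*Step 1: the iterates approach a fixed sphere.* Let $(a_k,n_k)$ be a minimal pair at $x_k$ and put $u_k=x_k+n_k$. By (2.2),

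$$\Delta_{kj}:=\|x_j-u_k\|^2-\|n_k\|^2\ge(1-\|n_k\|)\|x_j-x_k\|^2\ge0 .$$

Since $a_k-x_k=(a_k+n_k)-u_k$, the monotonicity of $A-I$ gives

$$\Delta_{kj}+\Delta_{jk}=2\langle u_k-u_j,x_k-x_j\rangle\le4(s_k+s_j).$$

For each $k$ there is $j>k$ with $\|x_j-x_k\|>\eta$. Hence $\|n_k\|\to1$, and then $\|x_j-u_k\|\to1$ as $j,k\to\infty$. By (2.2), we also have $d_C(u_k)=\|n_k\|\to1$.

We claim that $\{u_k\}$ is a Cauchy sequence. If not, there are $\kappa>0$ and pairs $j,k\to\infty$ with $\|u_j-u_k\|\ge\kappa$. The midpoint $m=(u_j+u_k)/2$ satisfies

$$\|y-m\|^2=\tfrac12\|y-u_j\|^2+\tfrac12\|y-u_k\|^2-\tfrac14\|u_j-u_k\|^2\qquad\forall y\in H.$$

Thus $d_C(m)^2\le1-\kappa^2/4+o(1)$, and $\|x_i-m\|^2\le d_C(m)^2+o(1)$ uniformly in $i\ge\max\{j,k\}$. Applying (2.2) at $P_C(m)$, we get $\sup_{i\ge\max\{j,k\}}\|x_i-P_C(m)\|\to0$. This contradicts the choice of $\eta$ and proves the claim.

After a translation, we may assume that $u_k\to0$. Then $d_C(0)=1$, $\|x_k\|\to1$ and $a_k-x_k\to0$. Let $Z$ be the closed convex hull of the set of weak cluster points of $\{x_k\}$. Passing to the limit in the monotonicity inequality for $A-I$, we obtain

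$$\langle b,y-z\rangle\ge0\qquad\forall y\in C,\ b\in A(y)-y,\ z\in Z.\tag{3.7}$$

For such $y$ and $b$ we have $\|y+b\|\le1\le\|y\|$, so

$$\langle b,y\rangle\ge0\ \Longrightarrow\ b=0\text{ and }\|y\|=1.\tag{3.8}$$

*Step 2: the case $0\in Z$.* By (3.7) and (3.8), $C$ lies on the unit sphere and $A(y)=\{y\}$ on $C$. As $\mathbb Ry\subset N(y)$, the residual vanishes on $C$, so every point is a solution. Moreover $x_k-x_{k+1}\in N(x_{k+1})$. By (2.1), $\|x_k-x_{k+1}\|$ is then $0$ or $2$. Hence $x_{k+1}=\pm x_k$, and (b) holds.

*Step 3: weak convergence when $0\notin Z$.* Fix $k$, put $d=\|x_k-x_{k+1}\|$, and write $x_k-x_{k+1}=\lambda_ka+n$ with $a\in A(x_{k+1})$ and $n\in N(x_{k+1})$. Taking the inner product with $n$ and using (2.1), we get $\|n\|\le\lambda_k+d^2/2$. With $D_j=\|x_j-x_{k+1}\|$, we have

$$\langle a,x_j-x_{k+1}\rangle\le\langle a_j,x_j-x_{k+1}\rangle-D_j^2\le2s_j-\tfrac12D_j^2,$$
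$$\langle n,x_j-x_{k+1}\rangle\le\tfrac12\big(\lambda_k+\tfrac12d^2\big)D_j^2 .$$

So $\langle x_k-x_{k+1},x_j-x_{k+1}\rangle\le2\lambda_ks_j+d^2D_j^2/4$, which can be rewritten as

$$2-\|x_k-x_j\|^2\le c_k\big(2-\|x_{k+1}-x_j\|^2\big)+4\lambda_ks_j,\qquad c_k:=1-\tfrac12d^2\le1 .$$

Put $\Phi_z(y)=1-\|y\|^2+2\langle y,z\rangle$. Let $j\to\infty$ along weakly convergent subsequences. Since $\Phi_z(y)$ is affine and continuous in $z$, we obtain

$$\Phi_z(x_k)\le c_k\,\Phi_z(x_{k+1})\qquad\forall z\in Z,\ \forall k.\tag{3.9}$$

Let $z_0\ne0$ be the element of least norm of $Z$. Then $\liminf_k\Phi_{z_0}(x_k)\ge2\|z_0\|^2>0$, so (3.9) forces $0<c_k\le1$ for all large $k$.

If $z$ is a weak cluster point, then $\Phi_z(x_k)\to2\|z\|^2>0$ along a subsequence. By (3.9), the sequence $\Phi_z(x_k)$ is therefore eventually positive and nondecreasing. Thus $\langle x_k,z\rangle\to\|z\|^2$. We finish as in Opial's argument [13]: two weak cluster points satisfy $\|z\|^2=\langle z,z'\rangle=\|z'\|^2$, so they coincide. Hence $x_k\rightharpoonup z$.

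Since the convergence is not in norm, $\|z\|<1$ and $z\notin C$. This situation cannot occur if the bounded set $C$ is ball compact.

*Step 4: the projection of $z$ is a solution.* We have $d_C(z)^2\le\lim\|x_k-z\|^2=1-\|z\|^2<1$. Write $p=P_C(z)$ and $z=p+t\nu$, where $0<t<1$ and $\nu\in N(p)$ is a unit vector. Put $o=p+\nu$, so that $z=(1-t)p+to$.

By (2.2), $\|x_k-o\|\ge1$, and in the limit $\|o\|^2\ge2\langle z,o\rangle$. From $\|p-o\|=1\le\|p\|$ we get $2\langle p,o\rangle\ge\|o\|^2$. Hence

$$\|o\|^2\ge2(1-t)\langle p,o\rangle+2t\|o\|^2\ge(1+t)\|o\|^2 .$$

So $o=0$, $\nu=-p$ and $z=(1-t)p$. Now (3.7) and (3.8) at $y=p$ give $A(p)=\{p\}$. Since $-p\in N(p)$, we have $s(p)=0$, and $p$ solves (GEP) by Proposition 3.2(b). □

We turn to sharpness. Three of the examples use sets $C=K\cap\{\|x\|=r\}$, where $K\neq\{0\}$ is a closed convex cone. For such a set, $\mathbb Rx\subset N(x)$ and (A1) holds. Indeed, for $x,y\in C$ the curve $r(x+ty)/\|x+ty\|$ stays in $C$ for small $t\ge0$. So every $n\in N(x)$ satisfies $\langle n,y-r^{-2}\langle x,y\rangle x\rangle\le0$. This gives $\langle n,y-x\rangle\le-\langle n,x\rangle\|y-x\|^2/(2r^2)$, and (2.1) follows. We identify $\mathbb R^2$ with $\mathbb C$.

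**Example 3.5** (the constant $\varepsilon_*$ is exact). Fix any $\sigma,\beta,\gamma,r$ with $\gamma>\mu r>0$, and let $0<\varepsilon<\varepsilon_*$. For small $R,\theta>0$ put $h_0=\sqrt{r^2-R^2}$, $\omega=\varepsilon/R$ and $\eta=h_0\omega\tan(\theta/2)$. In $H=\mathbb C\times\mathbb R$ let

$$C=\{x=(\xi,h):\|x\|=r,\ h\ge h_0\},\qquad V(x)=\mu x+(i\omega\xi,\eta),$$
$$F(x,y)=\langle V(x),y-x\rangle-\beta\|y-x\|^2 .$$

On $C$ we have $\|V\|^2\le(\mu r+\eta)^2+\varepsilon^2$. Choose first $R$ and then $\theta$ so small that $\|V\|+6\beta R\le\gamma$ on $C$. Then (A1)–(A4) hold, the open set in (A2) being the ball of radius $3R$ about $x$.

Take $\lambda_k=\lambda=\omega^{-1}\sin\theta$ and $x_k=(\xi_k,h_0)$ with $\xi_k=Re^{-ik\theta}$. Then

$$x_k-x_{k+1}-\lambda(i\omega\xi_{k+1},\eta)=(\cos\theta-1)x_{k+1},\qquad\|x_k-x_{k+1}\|=\frac{\lambda\varepsilon}{\cos(\theta/2)} .$$

Given $M>\varepsilon$, for small $\theta$ this sequence is generated by (GSP) and obeys the restriction in (i). Letting $y\to x$ along the circle $h=h_0$ shows that $E_\rho(x)\ge\varepsilon$ at each point $x$ of that circle, for every $\rho$.

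So for every $M\ge\varepsilon_*$, the supremum of $\limsup_k E_\rho(x_k)$ over the data and sequences allowed in (i) is exactly $\varepsilon_*$. Note also that $C$ is compact and that $(0,r)$ solves (GEP) when $\rho\ge\beta+\gamma/(2r)$, although no cluster point of $\{x_k\}$ does.

For $\beta=0$, no other method can improve the constant. On the circle $|x|=r$ in $\mathbb C$, the field $V(x)=(\mu+i\varepsilon_*/r)x$ has norm $\gamma$ and gives $E_\rho\ge\varepsilon_*$ at every point.

**Example 3.6** (the exponent in (ii) is optimal). Let $r=\gamma=\sigma=1$ and $\beta=0$. Fix an integer $m\ge1$ and put $\omega=1/(2\sqrt m)$. Let $C$ be the cap $h\ge3/4$ of the unit sphere of $\mathbb C\times\mathbb R$, and write $t=1-h$. On $C$ we have $t\le|\xi|^2\le2t$.

The map $B(x)=(i\omega\xi,-2\omega^2t)$ is monotone, and $\|B(x)\|^2\le3\omega^2t\le-2\langle B(x),x\rangle$ on $C$. So $\|x+B(x)\|\le1$, and $F(x,y)=\langle x+B(x),y-x\rangle$ satisfies (A2)–(A4).

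Let $v=B(x)-\langle B(x),x\rangle x$ and $x^-=\sqrt{1-\|v\|^2}\,x+v$. Then $\|x^-\|=1$ and $x^--x\in A(x)+\mathbb Rx$. The last coordinate of $v$ is $-2\omega^2t|\xi|^2\ge-\omega^2t$. Hence the value of $t$ at $x^-$ is at most $(1+4\omega^2)t=(1+1/m)t$.

Choose $x_m$ with $t=1/12$ and define $x_{k-1}=x_k^-$ for $k=m,\dots,1$. Since $(1+1/m)^m<3$, all these points lie in $C$. They form $m$ steps of (GSP) with $\lambda_k=1$ and $M=2$. Testing along the horizontal circle through $x_m$ gives
$$E_\rho(x_m)\ge\omega|\xi_m|\ge\frac1{7\sqrt m},$$
to be compared with the upper bound $\sqrt{2/m}$.

**Example 3.7** (in (ii) the weak limit can be infeasible). Failure of norm convergence for the convex proximal method is due to Güler [9]. The idea of following a weakly null curve by steps that are square summable but not summable is taken from Hundal [10]. Here the data must also meet the constraint $\gamma=\mu r$. Again let $r=\gamma=\sigma=1$ and $\beta=0$.

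Put $l_k=1/(k+1)$ and $\tau_k=\sum_{j<k}l_j$. The unit vectors $y_k=(4/\pi)^{1/4}\exp(-2(\cdot-\tau_k)^2)$ of $L^2(\mathbb R)$ tend weakly to $0$, and $\langle y_j,y_k\rangle=\exp(-(\tau_j-\tau_k)^2)$. Define

$$\theta_k=\exp(-l_k^2-2l_kl_{k+1}),\qquad m_k=y_k-\theta_ky_{k+1},\qquad\eta_k=\langle m_k,y_{k+1}\rangle .$$

Then $0<\eta_k\le1-\theta_k\le3l_k^2$. For $j\ge k+2$ and $L=\tau_j-\tau_{k+1}\ge l_{k+1}$, we have
$$\langle m_k,y_j\rangle=e^{-L^2}\big(e^{-l_k^2-2l_kL}-\theta_k\big)\le0.$$

Let $\kappa_0=1/10$, $\kappa_{k+1}=\kappa_k\eta_k/2$ and $G(\xi)=\sup_k\kappa_k\langle m_k,\xi\rangle$. The function $G$ is nonnegative, sublinear and $\frac15$-Lipschitz. At $y_{k+1}$ the supremum is attained at the index $k$. Thus $G(y_{k+1})=\kappa_k\eta_k$, and $\kappa_km_k\in\partial G(ty_{k+1})$ for $t>0$.

In $H=L^2(\mathbb R)\times\mathbb R$, put $\mathbf e=(0,1)$ and

$$C=\{x=(\xi,h):\|x\|=1,\ 3\|\xi\|\le h\},\qquad B(x)=\{G(\xi)(p,0)+G(\xi)^2(x-3\mathbf e):p\in\partial G(\xi)\}.$$

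Let $x,x'\in C$, $b\in B(x)$ and $b'\in B(x')$. Write $g=G(\xi)$, $g'=G(\xi')$ and $D=\|x-x'\|$. We have $\langle b,x\rangle=g^2(2-3h)\le-g^2/2$ and $\|b\|\le g/5+4g^2\le g$. Hence $\|x+b\|\le1$. Moreover
$$|h-h'|=\frac{\big|\|\xi\|^2-\|\xi'\|^2\big|}{h+h'}\le \frac D3,$$
so

$$\langle b-b',x-x'\rangle\ge(g-g')^2+\tfrac12(g^2+g'^2)D^2-|g^2-g'^2|D\ge\Big(|g-g'|-\tfrac12(g+g')D\Big)^2\ge0 .$$

Therefore $F(x,y)=\max_{b\in B(x)}\langle x+b,y-x\rangle$ satisfies (A2) and (A3), with $A(x)=x+B(x)$. It satisfies (A4) because the directional derivative of a Lipschitz convex function is jointly upper semicontinuous.

We now define $x_k=(\xi_k,h_k)=(1+t_k^2)^{-1/2}(t_ky_k,1)$. Here $t_0=1/3$, and $t_{k+1}\in(0,t_k)$ is chosen, by the intermediate value theorem, so that

$$\Theta_kt_{k+1}=\theta_kt_k,\qquad\Theta_k:=1+3t_k\eta_k\|\xi_{k+1}\| .$$

This choice gives

$$(t_ky_k,1)=t_k\big(m_k,-3\eta_k\|\xi_{k+1}\|\big)+\Theta_k(t_{k+1}y_{k+1},1).$$

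Let $b\in B(x_{k+1})$ correspond to $p=\kappa_km_k$. Modulo $\mathbb Rx_{k+1}$, it equals $\kappa_k^2\eta_k\|\xi_{k+1}\|\,(m_k,-3\eta_k\|\xi_{k+1}\|)$. Hence $x_k-\lambda_kb\in\mathbb Rx_{k+1}$ for

$$\lambda_k=\frac{\|\xi_k\|}{\kappa_k^2\eta_k\|\xi_{k+1}\|}\ge1 .$$

So $\{x_k\}$ is generated by (GSP) with $M=2$ and these (unbounded) step sizes. Finally $t_{k+1}/t_k\ge\theta_k/(1+\eta_k)$, so $t_k$ decreases to some $t_\infty>0$. Thus
$$x_k\rightharpoonup(1+t_\infty^2)^{-1/2}\,\mathbf e\notin C,$$
and no subsequence converges in norm. The projection of the weak limit is the solution $\mathbf e$.

**Example 3.8** (the restriction on the moves in (i) cannot be deleted). In $H=\mathbb C$ take $r=1$, $\beta=0$, $\sigma=1/2$ and $\gamma=2.01$, so that $\varepsilon_*<1.95$. Let $V(x)=e^{-i\pi/3}x$, $F(x,y)=\langle V(x),y-x\rangle$ and $x_k=2e^{2\pi ik/3}$. For $\lambda>0$ put $n_k=(x_{k-1}-x_k)/\lambda-V(x_k)$.

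Let $C$ consist of three segments of length $0.02$, centred at the points $x_k$ and orthogonal to the vectors $n_k$. They are more than $2$ apart, so (A1)–(A4) hold. The sequence $\{x_k\}$ is generated by (GSP) with $\lambda_k=\lambda$ and $M=4/\lambda$.

Since $V(x_k)\perp x_{k-1}-x_k$, the length of the component of $V(x_k)$ along its segment tends to $2$ as $\lambda\to0$. For small $\lambda$ we therefore have $E_\rho(x_k)\ge1.99$ for all $k$ and all $\rho$.

**Remark 3.9.**

1. For finite $r$, (1.1) implies $\delta\ge M/r$ and $\rho\ge\rho_*$. So part (iii) contains [4, Theorem 3.3] in that case. The case $r=+\infty$ concerns convex sets and is not our subject.
2. Let $\rho\ge\beta+\gamma/(2r)$ and $\sigma>2\beta$, and keep all hypotheses of [4, Theorem 3.3] except (1.1). By Theorem 3.4 and Example 3.5, its conclusion holds for all data with the given constants if and only if $\sigma\ge2\beta+\gamma/r$. Compactness is superfluous under strict inequality. By Example 3.7 it cannot in general be omitted at equality.
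3. If $\gamma\le\mu r$, then $\operatorname{diam}C\le2r$. Sets such as the union of two disjoint nondegenerate intervals, given as an example in [4], therefore fall under part (i) only.
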